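# Compatibility of Association Networks and Markov Graphs for Multi-attribute Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-attribute data define two graphs on the same nodes. The association network records the non-zero canonical correlations, and the Markov graph records the non-zero partial canonical correlations. We ask which pairs of graphs can come from one non-singular Gaussian distribution. When the Markov graph is a tree, the answer is a simple condition on paths. In general, no algorithm can answer the question, even if the Markov graph has bounded degree and is contained in the association network. Consequently, no computable function of the number of nodes bounds the number of attributes needed to realize a pair. The proof encodes any system of polynomial equations in matrix unknowns as a pair of graphs, with the number of attributes equal to the size of the matrices. The same encoding shows that the problem is complete for the existential theory of the reals for every fixed number of attributes. It also gives a pair that arises from functional data but from no finite number of attributes.

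**Keywords:** Association network; Markov graph; Multi-attribute data; Partial canonical correlation; Undecidability.

## 1 Introduction

The nodes of a network are often observed through several measurements at once, such as the transcript and protein levels of a gene or the voxels of a brain region. Two graphs have been proposed for such data. Katenka and Kolaczyk (2012) join two nodes when their canonical correlation is non-zero, which gives the *association network*. Kolar, Liu and Xing (2012) join them when their partial canonical correlation is non-zero, which gives the *Markov graph*. On a gene and protein data set analyzed in both papers, the estimated Markov graph is much the sparser. The usual explanation is that the association network contains the direct interactions together with the indirect ones they produce. In this paper, we ask which patterns of indirect association a given Markov graph can produce.

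We work in the following setting. Let $X=(X_1^T,\dots,X_p^T)^T$ be Gaussian, where $X_a\in\mathbb R^{k_a}$ holds the attributes of node $a$. Its covariance matrix $\Sigma$ is positive definite, and $\Omega=\Sigma^{-1}$. The *graph* of a symmetric block matrix joins $a\ne b$ when the block in position $(a,b)$ is non-zero. The Markov graph is the graph of $\Omega$, and the association network is the graph of $\Sigma$. We call a pair $(G,H)$ *compatible* if some such $X$ has Markov graph $G$ and association network $H$. We call it *$k$-compatible* if this is possible with all $k_a\le k$.

With one attribute per node, these are the concentration graph and the covariance graph (Dempster, 1972; Cox and Wermuth, 1993). The closest earlier work is that of Boege, Kahle, Kretschmer and Röttger (2023), who impose zeros on a scalar covariance matrix and on its inverse together. They study the dimension, smoothness and decomposition of the resulting models, and find their equations when one graph is a forest. For scalar Gaussian variables and arbitrary conditioning sets, Sullivant (2009) shows that conditional independence has no finite axiomatization. Boege (2021) shows that refuting an implication between such statements is complete for the existential theory of the reals, $\exists\mathbb R$. These scalar problems are all decidable.

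For discrete variables, Li (2022) and Kühne and Yashfe (2022) prove that conditional independence implication is undecidable. Li (2024) extends this to the statements given by two Bayesian networks. We borrow their idea of starting from a word problem for finite groups. Their encodings rely on variables that are functions of other variables, which a non-singular Gaussian distribution does not have. Moreover, our two graphs can only speak about two nodes at a time, conditionally on nothing or on everything else.

Our contributions are as follows. (i) We show that pairs $G\subseteq H$ can express arbitrary polynomial equations in matrices, with an exact correspondence between matrix size and number of attributes. (ii) We deduce that compatibility is undecidable for Markov graphs of bounded degree. (iii) We determine the complexity for each fixed number of attributes, and show that finitely and infinitely many attributes give different answers.

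## 2 Methodology

In this section, we first settle the case of trees and then describe three reductions that connect pairs of graphs with matrix equations. Proofs are collected in Appendix A.

### 2.1 Preliminaries

Write $\|\cdot\|$ for the operator norm and $X_{\neg ab}$ for the nodes other than $a$ and $b$. The canonical and partial canonical correlations are

$$\rho_c(X_a,X_b)=\|\Sigma_{aa}^{-1/2}\Sigma_{ab}\Sigma_{bb}^{-1/2}\|,\qquad \rho_c(X_a,X_b;X_{\neg ab})=\|\Omega_{aa}^{-1/2}\Omega_{ab}\Omega_{bb}^{-1/2}\|. \tag{1}$$

We can *stack* two independent models by concatenating their attributes at each node. This takes the union of their Markov graphs and the union of their association networks. Adding an independent attribute changes neither graph, so a $k$-compatible pair can be realized with every $k_a$ equal to $k$.

The *chain* on distinct nodes $a_0,\dots,a_m$ is the scalar model with $\mathrm{Cov}(X_{a_i},X_{a_j})=2^{-|i-j|}$ and all other nodes independent. Its Markov graph is the path $a_0\cdots a_m$, and its association network is the clique on these nodes. Stacked chains account for everything that can happen on a tree.

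**Proposition 1.** *Let $G$ be a tree. Then $(G,H)$ is compatible if and only if $G\subseteq H$ and, for every edge $ab$ of $H$, the nodes on the path from $a$ to $b$ in $G$ form a clique of $H$.*

With one attribute per node, a tree is compatible only with the complete graph (Becker, Geiger and Meek, 2005). With several, a node can interact with different neighbors through independent attributes, so association need not propagate. On graphs with cycles, the contributions of different paths can also cancel. We use these cancellations to write equations.

### 2.2 Selecting Equations From the Inverse Relation

Each off-diagonal block of $\Omega\Sigma=I$ is an equation between matrices. Our first step allows us to keep a chosen set of these equations and discard the others.

A *template* consists of graphs $G_0\subseteq H_0$ on a set $W$ and a set $\mathcal E$ of ordered pairs of distinct nodes. A *solution of size $k$* is a pair of positive definite matrices $K,S$ with $k\times k$ blocks, whose graphs are exactly $G_0$ and $H_0$, such that

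$$(KS)_{ab}=0\quad\text{for all }(a,b)\in\mathcal E.$$

Given a template, add two nodes $a',a''$ for each $a\in W$, and let $Z$ be the set of added nodes. Extend $G_0$ and $H_0$ to graphs $G\subseteq H$ as follows.

1. Make $Z$ a clique in both graphs.
2. In $G$, join $a'$ and $a''$ to $a$.
3. In $H$, join $a'$ and $a''$ to every $b\in W$ with $(a,b)\notin\mathcal E$, including $b=a$.

We also need a sparse version. Add one more node $\bar z$ for each $z\in Z$. Obtain $G^\circ$ from $G$ by deleting the edges inside $Z$, joining each $z$ to $\bar z$, and joining the nodes $\bar z$ in a path. Obtain $H^\circ$ from $H$ by joining each $\bar z$ to every other node. Then $G^\circ\subseteq H^\circ$. In $G^\circ$, each node of $W$ has two more neighbors than in $G_0$, and every other node has at most three neighbors.

**Lemma 2.** *(a) The pair $(G,H)$ is $k$-compatible if and only if the template has a solution of size $k$. (b) The pair $(G^\circ,H^\circ)$ is compatible if and only if $(G,H)$ is.*

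### 2.3 Multiplying Regression Coefficients

Put $B_{ac}=-K_{aa}^{-1}K_{ac}$ and $C_{ab}=S_{ab}S_{bb}^{-1}$, so that $C_{bb}=I$. These play the roles of multiple and simple regression coefficients. The equation $(KS)_{ab}=0$ is equivalent to

$$C_{ab}=\sum_{c:\ ac\in G_0}B_{ac}C_{cb}. \tag{2}$$

We would like to use (2) to multiply the matrices $B_{ac}$ along directed paths. The difficulty is that $G_0$ is undirected, so (2) includes the next node on a path as well as the previous one. We remove this feedback by attaching a four-cycle to each step.

A *diagram* is a finite directed multigraph without loops, together with a list of equations and one *marked path*. We call its vertices *sites* and its edges *arrows*. The marked path is directed, has at least one arrow, and visits no site twice. Each equation has one of the forms

$$z+x=0,\qquad z+x+y=0,\qquad z+xy=0. \tag{3}$$

In the first two forms the arrows are distinct and parallel. In the third, $y:i\to j$, $x:j\to l$ and $z:i\to l$. Products along paths are written from right to left.

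A *solution of size $k$* assigns real $k\times k$ matrices to the arrows so that the equations hold and the product along the marked path is non-zero. We say that the diagram has *load* $\Delta$ if every site meets at most $\Delta$ arrows and at most $\Delta$ equations. A solution is then called *small* if each of its matrices is non-zero and has norm at most $(8\Delta+8)^{-2\Delta-10}$.

We turn a diagram of load $\Delta$ into a template in four steps.

1. *Tracks and links.* Replace each site by a directed path, its *track*, with nodes in positions $0,\dots,\Delta+2$. Replace each arrow $i\to j$ by a directed path of three arcs, its *link*, from the end of track $i$ to the start of track $j$. Call the resulting directed graph $D$.

2. *Tests.* Create one test for each equation and one for the marked path. A test involves one, two or three paths of arrows from a site $i$ to a site $l$. Lift these to paths of $D$ from the start of track $i$ to the start $t$ of track $l$.

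   Give the test a *source* $b$ on track $i$. The marked test uses position $0$, and the equations starting at $i$ use distinct positions among $1,\dots,\Delta$. Let $b\to v\to o$ be the next two arcs. Let $\Gamma$ be the union of the lifted paths from $o$ onwards.

3. *Shadows.* For each test, add a new node $c^*$ for every node $c\ne t$ of $\Gamma$, and a new node $e^*$ for every arc $e$ of $\Gamma$. These are the *shadows* of the test. The graph $G_0$ consists of the edges of $D$ and, for each test and each arc $e=(c\to a)$ of its $\Gamma$, the edges $cc^*$, $c^*e^*$ and $e^*a$.

   Obtain $H_0$ from $G_0$ by joining the source of each test to all shadows of that test. For the marked test only, also join $b$ to $t$.

4. *Equations.* For each test and each arc $e=(c\to a)$ of $\Gamma$, put $(c,c^*)$, $(e^*,c^*)$, $(a,c^*)$ and $(e^*,b)$ in $\mathcal E$. Also include $(v,b)$, and $(a,b)$ for every node $a$ of $\Gamma$.

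**Lemma 3.** *The graph $G_0$ has maximum degree at most $4\Delta+4$. If the template has a solution of size $k$, so does the diagram. If the diagram has a small solution of size $k$, the template has a solution of size $k$.*

### 2.4 Rescaling Matrix Equations

Let $\mathcal F$ be a finite system of polynomial equations with integer coefficients in non-commuting variables $x_1,\dots,x_m$, and let $|\mathcal F|$ be its encoding length. Let $\omega$ be a word in the variables, the empty word standing for the identity. A *solution of $(\mathcal F,\omega)$ of size $k\ge1$* is a tuple of real $k\times k$ matrices that satisfies $\mathcal F$ and makes $\omega$ non-zero.

The equations (3) have no constant terms, and Lemma 3 needs small solutions to ensure positive definiteness. The next lemma shows that neither restriction matters. We homogenize $\mathcal F$ with a new variable $u$, force $u$ to have a prescribed tiny eigenvalue, and recover a solution on the eigenspace.

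**Lemma 4.** *Given $(\mathcal F,\omega)$ and an integer $L\ge0$, one can construct, in time polynomial in $|\mathcal F|+|\omega|+L$, a diagram of load $\Delta=O(|\mathcal F|+L)$ with the following properties.*

*(a) If the diagram has a solution of size $k$, then $(\mathcal F,\omega)$ has a solution of size at most $k$.*

*(b) If $(\mathcal F,\omega)$ has a solution of size $k$ with all norms at most $2^{2^L}$, then the diagram has a small solution of size $k$.*

## 3 Undecidability of Compatibility

In this section, we state the main results. Applying Lemmas 4, 3 and 2 in turn gives the following theorem.

**Theorem 5.** *Given $(\mathcal F,\omega)$ and $L$, one can construct pairs $G\subseteq H$ and $G^\circ\subseteq H^\circ$, in time polynomial in $|\mathcal F|+|\omega|+L$, such that the following hold for every $k$.*

*(i) If $(G,H)$ is $k$-compatible, then $(\mathcal F,\omega)$ has a solution of size at most $k$.*

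*(ii) If $(\mathcal F,\omega)$ has a solution of size $k$ with all norms at most $2^{2^L}$, then $(G,H)$ is $k$-compatible.*

*(iii) The pair $(G^\circ,H^\circ)$ is compatible if and only if $(G,H)$ is. The maximum degree of $G^\circ$ is $O(|\mathcal F|+L)$, whatever the word $\omega$.*

We apply the theorem to the relations of one fixed group and let only the word vary.

**Theorem 6.** *There is a constant $s$ such that no algorithm decides whether a pair $G\subseteq H$, with $G$ of maximum degree at most $s$, is compatible. Furthermore, there is no computable function $f$ such that every compatible pair of this kind on $p$ nodes is $f(p)$-compatible.*

Compatible pairs can be listed by trying $k=1,2,\dots$ in turn. Theorem 6 therefore implies that incompatible pairs cannot be listed. No effectively given family of checkable necessary conditions, finite or infinite, is also sufficient. This holds in the familiar situation where the Markov graph is sparse and every direct interaction is visible as an association.

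The theorem concerns exact zeros in the population. The constant $s$ depends on the group presentation, and we have not tried to make it small.

## 4 The Number of Attributes

We first consider a fixed number of attributes. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of integer polynomial equations over the reals. It contains NP.

**Corollary 7.** *For every fixed $k\ge1$, deciding whether a pair $G\subseteq H$ is $k$-compatible is $\exists\mathbb R$-complete. For every $k\ge2$, some pair is $k$-compatible but not $(k-1)$-compatible.*

For $k=1$, this shows that the hardness found by Boege (2021) is already present with empty and full conditioning sets alone.

At the other extreme, each node may carry a random function. Let $\mathcal R_p$ be the set of all pairs consisting of the matrix of canonical correlations and the matrix of partial canonical correlations of a model with $p$ nodes and finitely many attributes.

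**Corollary 8.** *For some $p$, there is an incompatible pair $G\subseteq H$ on $p$ nodes with the following properties.*

*(a) $G$ and $H$ are the Markov graph and the association network of $p$ jointly Gaussian random functions.*

*(b) Some point in the closure of $\mathcal R_p$ has non-zero canonical correlations exactly on $H$ and non-zero partial canonical correlations exactly on $G$. In particular, $\mathcal R_p$ is not closed.*

Part (a) gives a functional model whose two graphs are not reproduced by any finite basis expansion. Part (b) is modeled on the theorem of Slofstra (2019) that the set of quantum correlations is not closed.

## Appendix A Technical Proofs

### A.1 Proof of Proposition 1

If the conditions hold, stack one chain for each edge $ab$ of $H$, placed on the path from $a$ to $b$ in $G$. The resulting graphs are $G$ and $H$.

Conversely, take a realization and standardize it so that $\Sigma_{aa}=I$. Along any path $a_0\cdots a_m$ of $G$, the global Markov property gives

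$$\Sigma_{a_0a_m}=\Sigma_{a_0a_1}\cdots\Sigma_{a_{m-1}a_m}.$$

If this product is non-zero, so is every consecutive sub-product. This is the clique condition. If $\Sigma_{ab}=0$ for an edge $ab$ of $G$, the same formula makes the two sides of that edge independent. Then $\Omega_{ab}=0$, a contradiction. Hence $G\subseteq H$. ∎

### A.2 Proof of Lemma 2

Take a realization of either pair, with $k$ attributes at every node, and put $K=\Omega_{WW}$ and $S=\Sigma_{WW}$. For $(a,b)\in\mathcal E$,

$$0=(\Omega\Sigma)_{ab}=(KS)_{ab}+\Omega_{aa'}\Sigma_{a'b}+\Omega_{aa''}\Sigma_{a''b}=(KS)_{ab}.$$

Thus $(K,S)$ solves the template. It remains to realize both pairs from a solution of the template.

*The pair $(G,H)$.* Multiply $K$ by a large constant so that $K\succ S^{-1}$. Then $I-KS=(S^{-1}-K)S$ is invertible. Let $J$ have blocks $J_{ab}=0$ for $(a,b)\in\mathcal E$ and $J_{ab}=I$ otherwise. For small $\mu>0$, the matrices

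$$Q_1=\tfrac12(I-KS)+\mu J,\qquad Q_2=\tfrac12(I-KS)-\mu J$$

are invertible, and their zero blocks are exactly those in $\mathcal E$. List the nodes of $W$ first, then the nodes $a'$, then the nodes $a''$. Set

$$F=\begin{pmatrix}I&K\\0&I\\0&I\end{pmatrix},\qquad N=\begin{pmatrix}S&I\\Q_1&0\\Q_2&0\end{pmatrix},\qquad M=F^TN=\begin{pmatrix}S&I\\I&K\end{pmatrix}\succ0.$$

Suppose that $\Sigma\succ0$ satisfies $\Sigma F=N$. Then the columns of $\Sigma$ indexed by $W$ consist of $S,Q_1,Q_2$, and those of $\Sigma^{-1}$ consist of $K,I,I$. So both graphs are correct on every pair that meets $W$.

Such a matrix is given by a standard formula (see Khatri and Mitra, 1976). Let $\Pi=I-F(F^TF)^{-1}F^T$ and

$$\Sigma_0=NM^{-1}N^T+\Pi.$$

Then $\Sigma_0F=N$. Any vector can be written as $\xi=F\zeta+\Pi\xi$, and then $M\zeta=N^T\xi-N^T\Pi\xi$. Hence $\|\xi\|$ is at most a constant times $\|N^T\xi\|+\|\Pi\xi\|$, which shows that $\Sigma_0\succ0$.

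We must still make the blocks inside $Z$ non-zero. Choose $\zeta$ outside finitely many proper subspaces, so that

$$\xi_1=(0,\zeta,-\zeta),\qquad \xi_2=(0,Q_1^{-T}\zeta,-Q_2^{-T}\zeta)$$

have a non-zero component at every node of $Z$. These vectors satisfy $F^T\xi_1=0$ and $N^T\xi_2=0$. Choose $\mu_1>0$ so that all blocks of $\Sigma_1=\Sigma_0+\mu_1\xi_1\xi_1^T$ inside $Z$ are non-zero. For small $\mu_2>0$, all blocks inside $Z$ of both

$$\Omega=\Sigma_1^{-1}+\mu_2\xi_2\xi_2^T$$

and $\Omega^{-1}$ are non-zero. Since $\Omega N=F$, this precision matrix realizes $(G,H)$ with $k$ attributes per node.

*The pair $(G^\circ,H^\circ)$.* Number $Z$ in the order of the added path. Choose matrices $E_z$, with $k$ columns and a common number of rows, such that

$$E_z^TE_y=-2^{|z-y|}\Omega_{zy}\qquad(z\ne y).$$

They exist because a symmetric matrix with these off-diagonal blocks is positive definite once its diagonal is large enough.

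Let $\Lambda$ be the matrix on the nodes $\bar z$ whose inverse has blocks $2^{-|z-y|}I$. It is block tridiagonal. Let $E$ have the block $E_z$ in position $(\bar z,z)$ and zeros elsewhere. Consider the precision matrix

$$\begin{pmatrix}\Omega+E^T\Lambda^{-1}E&E^T\\E&\Lambda\end{pmatrix}.$$

Its Schur complement on $W\cup Z$ is $\Omega$. Hence it is positive definite, and its association network restricts to $H$. Its off-diagonal blocks inside $Z$ vanish. So its Markov graph lies in $G^\circ$ and contains every edge of $G^\circ$ that meets $W$.

Finally, for every $a\in W$, $z\in\{a',a''\}$ and $y\in Z$, stack the chain on the path $a,z,\bar z,\dots,\bar y$ of $G^\circ$. The nodes of this path form a clique of $H^\circ$, so no unwanted edge appears. Together, the chains supply all missing edges of both graphs. ∎

### A.3 Proof of Lemma 3

A node of $D$ has at most $\Delta+1$ neighbors in $D$. It belongs to at most $\Delta+1$ tests, each of which attaches at most three shadows to it. Shadows have degree at most four. This gives the degree bound.

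*Form of the equations.* Fix a test. Only the neighbors of $a$ in $G_0$ that equal the column index, or are joined to it in $H_0$, contribute to (2). We use three facts.

- Each shadow has exactly one $G_0$-neighbor in $D$, and shadows of different tests are not adjacent.
- No arrow of the test enters its starting site, and links have three arcs. Hence $\Gamma$ contains neither $b$ nor a $D$-neighbor of $b$, and the only edge of $D$ between $\Gamma$ and a $D$-neighbor of $b$ is $vo$. The only $D$-neighbors of $v$ are $b$ and $o$.
- Sources of different tests are distinct. The end of the marked test is not a source, and it has only one $D$-neighbor in that test.

Column $c^*$ of $C$ is supported on $c^*$, $c$, $b$ and the shadows $e^*$ of the arcs of $\Gamma$ leaving $c$. For $e=(c\to a)$, the selected equations in this column are therefore

$$C_{cc^*}=B_{cc^*},\qquad C_{e^*c^*}=B_{e^*c^*},\qquad B_{ac}C_{cc^*}+B_{ae^*}C_{e^*c^*}=0. \tag{4}$$

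For an unmarked test, column $b$ is supported on $b$, its $G_0$-neighbors and the shadows of the test. Put $\eta_c=-B_{cc^*}C_{c^*b}$. The selected equations in column $b$ are

$$\begin{aligned}
&C_{vb}=B_{vb},\qquad \eta_o=B_{ov}C_{vb},\\
&C_{e^*b}=B_{e^*c^*}C_{c^*b}&&\text{for each arc }e=(c\to a)\text{ of }\Gamma,\\
&\eta_a=B_{ae^*}C_{e^*b}&&\text{for each such arc with }a\ne t,\\
&0=\textstyle\sum_{e\text{ entering }t}B_{te^*}C_{e^*b}.
\end{aligned} \tag{5}$$

For the marked test, $t$ is also in the support. Let $e=(c\to t)$ be its last arc and $d$ the preceding arc. Only rows $c$, $e^*$ and $t$ change, and they become

$$\eta_c=B_{cd^*}C_{d^*b}+B_{ct}C_{tb},\quad C_{e^*b}=B_{e^*c^*}C_{c^*b}+B_{e^*t}C_{tb},\quad C_{tb}=B_{te^*}C_{e^*b}. \tag{6}$$

*From the template to the diagram.* Give each arc $c\to a$ of $D$ the matrix $B_{ac}$. Give each arrow $i\to j$ the product along track $i$ and then along the link of the arrow. For a node $c\ne t$ of $\Gamma$, let $\phi_c$ be the product along the unique path of the test from $b$ to $c$.

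By (4), we have $B_{ae^*}B_{e^*c^*}=-B_{ac}B_{cc^*}$. The second line of (5) then gives

$$B_{ae^*}C_{e^*b}=B_{ac}\eta_c.$$

For an unmarked test, induction yields $\eta_c=\phi_c$ for all $c\ne t$, and the last line of (5) reads $\sum_{c\to t}B_{tc}\phi_c=0$. Multiply this on the right by the product along the track from its start to $b$. The result is the corresponding equation (3).

For the marked test, the same induction shows that the first term on the right of the first equation in (6) equals $\phi_c$. Combining the three equations in (6) gives

$$(I-B_{tc}B_{ct}-B_{te^*}B_{e^*t})\,C_{tb}=B_{tc}\phi_c.$$

The matrix in parentheses equals

$$K_{tt}^{-1}\big(K_{tt}-K_{tc}K_{cc}^{-1}K_{ct}-K_{te^*}K_{e^*e^*}^{-1}K_{e^*t}\big).$$

Since $K_{ce^*}=0$, the second factor is a Schur complement in a principal submatrix of $K$, so it is invertible. Since $bt\in H_0$, we have $C_{tb}\ne0$. Thus $B_{tc}\phi_c$, which is the product along the marked path, is non-zero.

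*From the diagram to the template.* Let $\delta=1/(8\Delta+8)$ and $\epsilon=\delta^2$. Given a small solution, put $T_e=\epsilon^{-\Delta-4}x$ on the first arc $e$ of the link of each arrow $x$. Put $T_e=\epsilon I$ on every other arc of $D$. Then $0<\|T_e\|\le\epsilon$, and the product along a track and a link is the matrix of the arrow.

Define $\phi_c$ from these matrices as before. Every $\phi_c$ is non-zero. In an unmarked test, it is a non-zero multiple of $I$, of an arrow, or of a product $xy=-z$. In the marked test, it is a right factor of a non-zero product.

Set $K_{aa}=S_{aa}=I$. For each arc $e=(c\to a)$ of $D$, and for the shadows of every test containing it, set

$$B_{ac}=T_e,\qquad B_{cc^*}=\delta^2I,\qquad B_{e^*c^*}=\delta I,\qquad B_{ae^*}=-\delta T_e,$$

with transposed blocks in the opposite positions. On the edges of $G_0$, put $K=-B$ and $S=B$. Then $C=S$ and (4) holds. On the edges from a source to its shadows, put

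$$S_{c^*b}=-\delta^{-2}\phi_c,\qquad S_{e^*b}=-\delta^{-1}\phi_c\qquad(e=(c\to a)).$$

These values satisfy (5), whose last line is the equation of the diagram up to a power of $\epsilon$.

For the last arc $e=(c\to t)$ of the marked test, where $T_e=\epsilon I$, use instead

$$S_{tb}=\lambda\phi_c,\qquad S_{c^*b}=-\delta^{-2}(1+\epsilon\lambda)\phi_c,\qquad S_{e^*b}=-\big(\delta^{-1}(1+\epsilon\lambda)+\delta\epsilon\lambda\big)\phi_c,$$

with $\lambda=\epsilon/(1-\epsilon^2-\delta^2\epsilon^2)>0$. Substitution verifies (6). Complete $S$ symmetrically and set all other blocks to zero. The graphs of $K$ and $S$ are exactly $G_0$ and $H_0$.

It remains to check positive definiteness. In each block row, the norms of the blocks on $G_0$ sum to at most $(4\Delta+4)\delta=1/2$. The blocks on $H_0\setminus G_0$ in a row all come from a single test. If $c$ is $r\ge2$ steps from $b$, the blocks defined from $\phi_c$ have norm at most $2\delta^{2r-2}$. A row contains at most seven such blocks for each $r$, so their norms sum to at most $14\delta^2/(1-\delta^2)<1/2$. Hence $\|K-I\|<1$ and $\|S-I\|<1$. ∎

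### A.4 Proof of Lemma 4

The use of straight-line programs and repeated squaring below is standard in reductions for $\exists\mathbb R$; see Schaefer and Štefankovič (2017).

*Step 1: elementary equations with non-zero values.* Compute the polynomials of $\mathcal F$ from $1,x_1,\dots,x_m$ by $O(|\mathcal F|)$ additions, negations and multiplications. Introduce variables $y_0,\dots,y_m$, and represent each intermediate value $g$ by a pair with $g=g^+-g^-$.

The pair for $x_i$ is $(y_i,y_0)$, and the pair for $1$ is $(1+1,1)$. Negation swaps the entries, addition is entrywise, and the pair for $gh$ is

$$(g^+h^++g^-h^-,\ g^+h^-+g^-h^+).$$

Give each sum and each product in this computation its own variable. Replace each equation $f=0$ by $f^+=f^-$. For every letter $x_i$ that occurs in $\omega$, keep $x_i$ as a variable and add the equation $y_i=x_i+y_0$.

The resulting system $\mathcal A$ has equations $z=x$, $z=x+y$ and $z=xy$, in which the constant $1$ may appear. Let $\sigma=O(|\mathcal F|)$ bound its number of variables and equations, uniformly in $\omega$. A solution of $(\mathcal A,\omega)$ gives a solution of $(\mathcal F,\omega)$ through $x_i=y_i-y_0$.

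Conversely, take a solution of $(\mathcal F,\omega)$ with norms at most $2^{2^L}$, and set $y_0=\tau I$ and $y_i=x_i+\tau I$. The letters of $\omega$ are non-zero because $\omega$ is. Every other variable of $\mathcal A$ is a non-zero polynomial in the $y_i$ with non-negative coefficients and degree at most $2^\sigma$. As a polynomial in $\tau$, its leading coefficient is a positive multiple of $I$. So some integer $1\le\tau\le\sigma2^\sigma+1$ makes all variables non-zero. Each operation at most squares the current bound on the norms. All norms are therefore at most $2^{2^{L'}}$, where $L'=L+2\sigma+1$.

*Step 2: a graded system.* Fix $n\ge2$, to be chosen below. We now use variables that have degrees in $\mathbb Z/3$. The variables of degree one are $u$, $q_0,\dots,q_n$, and one variable $\hat x$ for each variable $x$ of $\mathcal A$. We write $\hat1=u$. We also use $r_0=u$ and variables $r_1,\dots,r_n$, where $r_j$ has degree $2^j$.

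Require that $u$ commute with every $\hat x$ and every $q_j$. Replace the three kinds of equations of $\mathcal A$ by

$$\hat z=\hat x,\qquad \hat z=\hat x+\hat y,\qquad u\hat z=\hat x\hat y,$$

and add

$$8q_0=u,\qquad uq_{j+1}=q_j^2,\qquad r_{j+1}=r_j^2\quad(0\le j<n),\qquad q_n=r_2. \tag{7}$$

These equations can all be put in the forms (3). We use auxiliary variables for $2q_0$ and $4q_0$, and fresh auxiliary variables for $-x$ and $-xy$ wherever needed. For example, $xy=x'y'$ becomes $z+xy=0$ and $z+x'y'=0$. The terms of each equation have the same degree. The two factors of each product have the same non-zero degree, so every variable has non-zero degree.

Call the resulting system $\mathcal B$. Its size is $O(\sigma+n)$. Let $\hat\omega$ be $\omega$ with hats on its letters, and write the word $w=\hat\omega\,r_n$ as $w_\ell\cdots w_1$.

*Step 3: the diagram.* The sites are the pairs $(i,h)$ with $i\in\mathbb Z/3$ and $0\le h\le\ell$. We call $h$ the level. Whenever the target site exists, there are arrows

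$$x:(i,h)\to(i+\deg x,h),\qquad \pi:(i,h)\to(i,h+1),\qquad \tilde x:(i,h)\to(i+\deg x,h+1),$$

where $x$ runs over the variables of $\mathcal B$. Impose the equations of $\mathcal B$ starting at each of the three sites of level $0$. At every site below level $\ell$, impose

$$\tilde x+\pi x=0,\qquad \tilde x+x\pi=0. \tag{8}$$

The marked path starts at $(0,0)$ and follows $\tilde w_1,\dots,\tilde w_\ell$. It rises one level at each step, so it repeats no site.

The diagram has load $\Delta=c_0(\sigma+n)$ for an absolute integer constant $c_0$. Choose the least $n\ge2$ such that

$$2^{2^{L'}-2^n}\le(8\Delta+8)^{-2\Delta-10}. \tag{9}$$

Then $n=O(L+\sigma)$, which gives the bounds on the load and the running time. Put $\theta=2^{-2^n}$.

*Proof of (b).* Take the solution of $\mathcal A$ from Step 1, and set

$$u=\theta I,\qquad \hat x=\theta x,\qquad q_j=8^{-2^j}\theta I,\qquad r_j=\theta^{2^j}I.$$

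This solves $\mathcal B$; in particular, $q_n=\theta^4I=r_2$. All variables are non-zero, including the auxiliary products, since $\hat x\hat y=u\hat z$. Use these values at every site, together with $\pi=\theta I$ and $\tilde x=-\theta x$. The product along the marked path is a non-zero multiple of $\omega$. By (9), the solution is small.

*Proof of (a).* Take a solution of the diagram of size $k$. The arrows of level $0$ turn each variable $x$ of $\mathcal B$ into an operator on $U_0\oplus U_1\oplus U_2$, where $U_i=\mathbb R^k$, that maps $U_i$ to $U_{i+\deg x}$. These operators satisfy $\mathcal B$.

By (8), the product along the marked path equals $(-1)^\ell$ times the restriction of $w$ to $U_0$, followed by $\ell$ arrows $\pi$. Since $r_n=u^{2^n}$, there is thus a vector $\zeta\in U_0$ such that $\xi=u^{2^n}\zeta$ satisfies $\hat\omega\xi\ne0$.

Because $u$ commutes with the $q_j$, induction in (7) gives $u^{2^j-1}q_j=q_0^{2^j}$. Taking $j=n$, with $q_n=u^4$ and $q_0=u/8$, we obtain

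$$u^{2^n}(u^3-\theta^3I)=0.$$

Hence $u^3\xi=\theta^3\xi$, and

$$\xi'=\xi+\theta^{-1}u\xi+\theta^{-2}u^2\xi$$

lies in $U=\ker(u-\theta I)$. The operator $\hat\omega$ sends the three terms of $\xi'$ to different summands, so $\hat\omega\xi'\ne0$.

Every $\hat x$ commutes with $u$ and so preserves $U$. The operators $x=\theta^{-1}\hat x|_U$ therefore solve $(\mathcal A,\omega)$. A vector of $U$ is determined by its component in $U_0$, because each of its components is $\theta^{-1}u$ times the preceding one. Thus $1\le\dim U\le k$. ∎

### A.5 Proof of Theorem 6

We use two results from group theory.

- There is a finitely presented group for which no algorithm decides whether a given word in the generators has a non-trivial image in some finite quotient (Slobodskoi, 1981; for this form see Bridson and Wilton, 2015, §2).
- Every non-identity element of a finitely generated group of real matrices has a non-trivial image in some finite quotient (Malcev, 1940).

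Fix a group as in the first statement. Let $\mathcal F$ have a variable for each generator, a variable for each inverse, and two more variables $\alpha,\beta$. Its equations are the inverse relations, the relations of the group, and $\alpha\beta=0$. For a word $\gamma$ in the generators and their inverses, apply Theorem 5 with $\omega=\alpha\gamma\beta$ and $L=0$. The maximum degree of $G^\circ$ is at most a constant $s$ that does not depend on $\gamma$.

Suppose that $(G^\circ,H^\circ)$ is compatible. Then there is a matrix solution with $\alpha\gamma\beta\ne0=\alpha\beta$, so $\gamma\ne I$. By Malcev's theorem, $\gamma$ is non-trivial in a finite quotient.

Conversely, suppose that $\gamma$ is non-trivial in a finite quotient, and take the regular representation of that quotient. Let $\beta$ be the orthogonal projection onto one basis vector, and let $\alpha=I-\beta$. Then $\alpha\gamma\beta\ne0$ and all norms are at most one. So $(G^\circ,H^\circ)$ is compatible. This proves undecidability.

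For given $k$, the pair $(G,H)$ is $k$-compatible exactly when there are real $pk\times pk$ matrices $A$ and $\Omega$ such that $\Omega AA^T=I$, the graph of $\Omega$ is $G$, and the graph of $AA^T$ is $H$. This is an existential sentence over the reals, so it is decidable (Tarski, 1951). A computable bound $f$ would therefore make compatibility decidable. ∎

### A.6 Proof of Corollary 7

The sentence at the end of §A.5 has polynomial length for fixed $k$. This gives membership in $\exists\mathbb R$.

For hardness, take a system of quadratic equations with integer coefficients in real unknowns. Solvability of such systems is $\exists\mathbb R$-complete. A solvable system has a solution of norm at most $2^{2^L}$, where $L$ is a fixed polynomial in its encoding length (Grigoriev and Vorobjov, 1988; Schaefer and Štefankovič, 2017).

Regard the unknowns as non-commuting, ordering each monomial arbitrarily. Add variables $e_{ij}$ for $1\le i,j\le k$ that commute with the unknowns and satisfy

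$$e_{ij}e_{lm}=\mathbf 1\{j=l\}\,e_{im},\qquad \textstyle\sum_ie_{ii}=1.$$

Let $\omega$ be the empty word. In any solution, the $e_{ii}$ are complementary idempotents of equal rank, so the size is a multiple of $k$. In a solution of size $k$, the $e_{ij}$ span all $k\times k$ matrices, so the unknowns are real scalars. Conversely, every real solution gives a matrix solution of size $k$ with the standard matrix units. By Theorem 5, $(G,H)$ is $k$-compatible exactly when the original system is solvable.

Applying the same construction to the variables $e_{ij}$ alone gives a pair that is $k$-compatible but not $(k-1)$-compatible. ∎

### A.7 Proof of Corollary 8

Apply Theorem 5, with $L=0$ and the empty word, to the system

$$j^2=-1,\quad jg=gj,\quad jh=hj,\quad g\bar g=1,\quad h\bar h=1,\quad 5gh=(3+4j)hg. \tag{10}$$

In a matrix solution, $j$ turns the underlying space into a complex vector space of some dimension $d\ge1$. The maps $g,h$ are complex linear and invertible, and $gh=\lambda hg$ with $\lambda=(3+4\mathrm i)/5$. Taking determinants gives $\lambda^d=1$. This is impossible, since $\lambda$ is not an algebraic integer. So $(G,H)$ is incompatible.

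The constructions that lead from a solution to $\Sigma$ in Lemmas 4(b), 3 and 2(a) do not use finite dimension. They apply to bounded operators on a non-zero real Hilbert space, where positive definite means self-adjoint and bounded below by a positive multiple of $I$. They build $\Sigma$ from the solution, the identity and rank-one operators, using only linear combinations, products, adjoints, block matrices and inverses.

*Proof of (a).* On $\ell^2(\mathbb Z;\mathbb C)$, regarded as a real space, let $j$ be multiplication by $\mathrm i$. Define complex linear maps by $ge_m=\lambda^me_m$ and $he_m=e_{m+1}$. Together with their inverses, these solve (10). We obtain a bounded positive definite operator $\Sigma$ with graph $H$ whose inverse has graph $G$.

Take $p$ jointly Gaussian sequences with covariance $\Sigma$. The conditional covariance of two of them given the rest is the inverse of the corresponding principal block of $\Sigma^{-1}$. Hence their Markov graph is $G$ and their association network is $H$. Multiply the $m$th term of each sequence by $2^{-m}$, and use the results as coefficients in an orthonormal basis of $L^2[0,1]$. This gives random functions that generate the same $\sigma$-fields.

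*Proof of (b).* Choose $n$th roots of unity $\lambda_n\to\lambda$. On $\mathbb C^n$, let $j_n$ be multiplication by $\mathrm i$, and put $g_ne_m=\lambda_n^me_m$ and $h_ne_m=e_{m+1}$, with indices modulo $n$. These unitary maps and their inverses satisfy (10) up to errors that tend to zero in norm. They therefore induce an exact solution on the ultraproduct of the real Hilbert spaces $\mathbb C^n$ along a free ultrafilter. All limits below are taken along this ultrafilter.

An operator induced by a bounded sequence $(A_n)$ has norm $\lim\|A_n\|$. If it is invertible, the least singular values of the $A_n$ have a positive limit, and its inverse is induced by $(A_n^{-1})$. Rank-one operators are also induced by bounded sequences. It follows that the operator $\Sigma$ constructed from this solution is induced by a bounded sequence of matrices $\Sigma_n$, which we may take symmetric. Since $\Sigma\succ0$, their least eigenvalues have a positive limit.

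For $a\ne b$, the limit of $\|(\Sigma_n)_{ab}\|$ is positive exactly when $ab\in H$, and the limit of $\|(\Sigma_n^{-1})_{ab}\|$ is positive exactly when $ab\in G$. By (1), the same holds for the canonical and partial canonical correlations of $\Sigma_n$. Their limit lies in the closure of $\mathcal R_p$. It does not lie in $\mathcal R_p$, because $(G,H)$ is incompatible. ∎
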